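# An Elementary Proof of a Corrected Asymptotic Optimality Theorem for Energy-Efficient Job Assignments in Server Farms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fu, Wang, Wang and Zukerman proposed an index policy, MPMP, for server farms with multiple power modes. For exponential job sizes and energy-efficiently unimodal servers, they stated that MPMP is asymptotically optimal if there is one job class or a heavy-traffic condition holds. We show that this statement needs two corrections, and we give a short, self-contained proof of the corrected version. First, each connected group of server clusters must have a job class that can use the whole group, which is automatic with one class. Second, in a group at exactly critical load, power must not keep rising after the service rate has peaked. With these additions, the optimality gap is $O(h^{-1/2})$ in the system size $h$ under any tie-breaking rule. Counterexamples show that neither addition can be dropped.

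**Index Terms**—Job assignment; index policy; drift method; asymptotic optimality.

## I. Introduction

The energy used by a data center depends on which servers receive its jobs. When the servers are heterogeneous and have several power modes, an optimal assignment rule is too expensive to compute. Fu, Wang, Wang and Zukerman [1] therefore proposed an index rule called *Multiple Power Modes with Priorities* (MPMP). Their main theorem, [1, Corollary 3], states that MPMP becomes optimal as the farm grows.

The argument in [1] follows the restless bandit approach of [2], [3]. It establishes indexability through Bellman equations, solves a relaxed problem by complementary slackness, and identifies a limiting efficiency parameter. It then imports a global attractor theorem from [4].

We work directly with the stationary distribution of the farm. At a suitable price for throughput, each server has an interval of cheapest occupancy levels. MPMP fills all servers to the lower ends of these intervals first, and to the upper ends next. One drift bound shows that little service is lost below the intervals, and another shows that few servers lie above them.

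Our contributions, all for exponential job sizes, are as follows.

- We prove the theorem of [1] for unimodal servers under two added hypotheses: each connected group of clusters is covered by one job class, and no critically loaded group has a server whose power rises after its service rate has peaked. The whole proof is in Appendices A–D. It uses no result of [1] or [4], and its only probabilistic tool is that stationary drifts vanish.
- Under these hypotheses, we bound the optimality gap by $O(h^{-1/2})$, and by $O(h^{-1})$ outside finitely many load boundaries.
- We show that the theorem as stated in [1] is false, so it cannot be proved without some restriction. It fails for suitable rates on *every* availability structure that violates the first added hypothesis. It also fails in a single-class example that violates the second.

Section II reviews related work, and Sections III and IV state the model and the problem. Section V determines the priorities of MPMP. Section VI presents the corrected theorem, Section VII the counterexamples, and Section VIII the conclusions.

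## II. Other Related Work

Weber and Weiss [3] proved asymptotic optimality of Whittle's policy [2] assuming a global attractor, and Verloop [6] extended this to other priority policies. Fu and Moran [5] treated server farms with two power modes, under the heavy-traffic condition later used in [1]. The recent exponential convergence results of [7] concern a finite horizon and do not give the long-run statement considered here. We know of no proof of that statement other than the one offered in [1].

The closest result outside the bandit literature is due to Goldsztajn, Borst and van Leeuwaarden [8]. For infinite-server pools with concave utilities, they used fluid limits to show that assignment by marginal utility attains a static bound. Our single-class bound rests on the same marginal allocation idea, but we allow finite buffers and general load-dependent service rates.

The stationary drift method is standard; see Eryilmaz and Srikant [9] and Liu and Ying [10]. The closest use of it is by Weng, Zhou and Srikant [11], who analyzed routing to the fastest idle server through Stein's method and state-space collapse. In our setting, the one-step inequality of Appendix C, a cumulative analogue of the Erlang balance equation, makes a collapse argument unnecessary.

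Krishnasamy *et al.* [12] showed that static priorities can waste capacity in parallel-server systems, and gave a weighted drift criterion for stability. With vacancies viewed as customers, these ideas correspond to our Proposition 2 and to the weights in Lemma 2. The comparison policy in Proposition 2 is the max-weight rule of [13]. Proposition 3 exploits the slow fluctuations of critically loaded systems, studied by Gupta and Walton [14].

## III. Model

We use the model of [1]. There are $I$ clusters, and cluster $i$ has $hM_i$ identical servers, called *components*, each holding at most $C_i$ jobs. The integer $h$ is the scaling parameter. Job sizes are exponential with unit mean throughout.

A component holding $n$ jobs completes jobs at rate $\mu_i(n)$ and consumes power $\varepsilon_i(n)$. Both functions are nondecreasing, with $\mu_i(0)=0$ and $\varepsilon_i(0)\ge0$. For $n\ge1$, we have $\mu_i(n)>0$ and $\varepsilon_i(n)>\varepsilon_i(0)$. A component subscript $j$ on a parameter refers to the cluster of $j$. We write $\mu_{\max}$ and $\varepsilon_{\max}$ for the largest rates and $\mu_{\min}$ for the smallest positive service rate.

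There are $L$ job classes. Class $\ell$ arrives as a Poisson process of rate $h\lambda_\ell>0$ and may use the clusters in a nonempty set $\mathcal I_\ell$. Put $\hat\lambda_i=\sum_{\ell:\,i\in\mathcal I_\ell}\lambda_\ell$. As in the definition of the indices in [1], every $\hat\lambda_i$ is positive.

**Definition 1** ([1]). Let $\Delta\mu_i(n)=\mu_i(n+1)-\mu_i(n)$ and $\tau_i(n)=\varepsilon_i(n+1)\mu_i(n)-\varepsilon_i(n)\mu_i(n+1)$. Cluster $i$ is *(energy-efficiently) unimodal* if
$$\Delta\mu_i(n_2)\,\tau_i(n_1)\le\Delta\mu_i(n_1)\,\tau_i(n_2),\qquad 0\le n_1<n_2<C_i.\tag{1}$$

**Definition 2.** Cluster $i$ has a *flat top* if some $n$ satisfies $\mu_i(n)=\mu_i(C_i)$ and $\varepsilon_i(n)<\varepsilon_i(C_i)$.

**Definition 3.** Link two clusters if some class can use both. The maximal connected sets of clusters are called *groups*. A group is *covered* if it equals $\mathcal I_\ell$ for some $\ell$.

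## IV. Optimization Problem

Let $N_j$ be the number of jobs at component $j$. A feasible policy $\phi$ assigns each arrival, as a function of $N=(N_j)$, to an available component with a vacancy. It blocks the job only when no such component exists.

The empty state is reachable from every state, so $N$ has a unique stationary distribution. All probabilities and expectations refer to it. If $\mathcal A$ is the generator of $N$, then
$$\mathbb E[\mathcal Af(N)]=0\qquad\text{for every function }f.\tag{2}$$

Write $\mu(N)=\sum_j\mu_j(N_j)$ and $\varepsilon(N)=\sum_j\varepsilon_j(N_j)$. The long-run throughput and power are $\mathfrak L^\phi=\mathbb E\mu(N)$ and $\mathfrak E^\phi=\mathbb E\varepsilon(N)$. For a policy $\varphi$ and a weight $e>0$, consider the two gaps
$$\max_\phi\frac{\mathfrak L^\phi}{\mathfrak E^\phi}-\frac{\mathfrak L^\varphi}{\mathfrak E^\varphi},
\qquad
\frac1h\Big[\max_\phi(\mathfrak L^\phi-e\mathfrak E^\phi)-(\mathfrak L^\varphi-e\mathfrak E^\varphi)\Big].\tag{3}$$

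The first gap measures energy efficiency. In [1], asymptotic optimality is expressed through the second gap at a particular weight $e_0$. This is the weight beyond which throughput minus weighted power becomes negative for a certain fluid allocation. The throughput of that allocation is bounded away from zero, so $e_0>0$. Our theorem treats both gaps and every $e>0$, and our counterexamples apply to both gaps at $e_0$.

For a set $K$ of clusters, define
$$A(K)=\sum_{i\in K}\frac{M_i\mu_i(C_i)}{\hat\lambda_i}.$$
The heavy-traffic condition of [1] involves the expected number of non-full components available to class $\ell$ when every component is offered all jobs of all its classes. By flow balance at each component, this number tends to $A(\mathcal I_\ell)$. The main theorem of [1] therefore reads as follows.

**Claim** ([1, Corollary 3]). *Suppose all clusters are unimodal, and either $L=1$ or $A(\mathcal I_\ell)\le1$ for all $\ell$. Then MPMP is asymptotically optimal.*

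Constants in $O(\cdot)$ are independent of $h$ and of the policy.

## V. Indices and Priorities

### A. The MPMP Policy

Fix a cluster and omit its subscript. For $1\le m\le C$, let
$$\pi_m(k)\propto\prod_{r=1}^k\frac{h\hat\lambda}{\mu(r)},\qquad 0\le k\le m.$$
This is the stationary law of a lone component that admits all jobs until it holds $m$. Note that $\pi_m(0)>0$ and $\pi_m(m)=1-O(1/h)$.

In [1], the index of state $n<C$ for class $\ell$ is $h\lambda_\ell\nu$, where $\nu$ solves
$$\nu=\max_{k>n}\Big(1-\frac{e\varepsilon(k)+g(\nu)}{\mu(k)}\Big),\qquad
g(\nu)=\max_{1\le m\le C}\sum_k\pi_m(k)\big(\mu(k)-e\varepsilon(k)-\nu h\hat\lambda\mathbf 1_{k<m}\big),$$
with $e=e_0$. MPMP chooses an available non-full component of highest index. We allow any $e>0$, any solution $\nu$, and any tie-breaking rule.

Flow balance gives $h\hat\lambda\sum_{k<m}\pi_m(k)=\sum_k\pi_m(k)\mu(k)$. Substitute $\nu=1-ex$ and put
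$$c(k;x)=\varepsilon(k)-x\mu(k).$$
Then $g=-e\min_m\sum_k\pi_m(k)c(k;x)$, and the equation for $\nu$ becomes $\max_{k>n}\big(-e\,c(k;x)-g\big)/\mu(k)=0$. The positive denominators do not affect whether this maximum is zero, so the equation is
$$\min_{k>n}c(k;x)=\min_{1\le m\le C}\sum_k\pi_m(k)\,c(k;x).\tag{4}$$
A solution exists by continuity, since the left side is the larger at $x=0$ and the smaller for large $x$.

Let $x_i(n)$ be the chosen solution for cluster $i$. MPMP selects the component with the smallest $x_j(N_j)$. In particular, the weight $e$ has no effect on the policy.

### B. Threshold Structure

For $y\ge0$, let $b_i(y)$ be the largest minimizer of $c_i(\cdot\,;y)$ on $\{0,\dots,C_i\}$.

**Lemma 1.** *Let cluster $i$ be unimodal and fix $y\ge0$. The minimizers of $c_i(\cdot\,;y)$ form an interval. For all large $h$ and all $n<C_i$,*
$$x_i(n)\le y\iff n<b_i(y).$$

Appendix A gives the proof. This is all we need to know about the indices.

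## VI. Asymptotic Optimality

### A. Two Drift Bounds

Different groups share neither classes nor components. In this subsection we fix one group, and all sums range over it.

For levels $a=(a_i)$ with $0\le a_i\le C_i$, we say that a policy *fills $a$ first* if it sends each job to an available component with $N_j<a_j$ whenever there is one. Every feasible policy fills $(C_i)$ first. By Lemma 1, MPMP fills $b(y)=(b_i(y))$ first in a unimodal group when $h$ is large. Define
$$\rho(a)=\sum_i\frac{M_i\mu_i(a_i)}{\hat\lambda_i},\qquad
D=\sum_j\frac{(a_j-N_j)^+}{\hat\lambda_j},\qquad
G=\sum_j\frac{(\mu_j(a_j)-\mu_j(N_j))^+}{\hat\lambda_j}.$$

**Lemma 2.** *If a policy fills $a$ first and $\rho(a)\le1$, then $\mathbb EG=O(\sqrt h)$. If $\rho(a)<1$, then $\mathbb ED$ and $\mathbb EG$ are $O(1)$.*

**Lemma 3.** *Suppose the group has a single class, the policy fills $b$ first, and $\rho(b)>1$. Put*
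$$B=\sum_j(b_j-N_j)^+,\qquad R=\#\{j:N_j>b_j\}.$$
*Then $\mathbb P(B=0)$ and $\mathbb ER$ are $O(\theta^h)$ for some $\theta<1$.*

The proofs are in Appendices B and C.

### B. Main Result

**Proposition 1.** *Suppose every group $K$ satisfies one of the following conditions:*

- *(a) $A(K)>1$, the group has a single class, and its clusters are unimodal;*
- *(b) $A(K)<1$;*
- *(c) $A(K)=1$ and no cluster of $K$ has a flat top.*

*Then, for every $e>0$ and every tie-breaking rule, both gaps in (3) are $O(h^{-1/2})$ under MPMP. They are $O(h^{-1})$ if (c) does not occur and the arrival rate of each group of type (a) avoids a finite set of values.*

Appendix D proves the proposition. It yields the corrected form of the Claim.

**Corollary 1.** *The Claim holds if, in addition, (i) every group is covered, and (ii) no group with $A(K)=1$ contains a flat top.*

Indeed, for $L=1$ the farm is one group, and one of (a)–(c) applies. For $L>1$, each group equals some $\mathcal I_\ell$, so (b) or (c) applies.

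Hypothesis (i) is automatic when $L=1$, and more generally when any two availability sets are nested or disjoint. Hypothesis (ii) is automatic away from critical load, for strictly increasing service rates, and for servers with two power modes. For an uncovered group, conditions (b) and (c) provide a valid replacement for the heavy-traffic condition.

**Remark.** We neither use nor reprove the auxiliary statements of [1] on indexability, on computing $e_0$, or on convergence of the entire occupancy vector to a point.

## VII. Counterexamples

We now show that neither hypothesis of Corollary 1 can be removed.

**Proposition 2.** *Fix any availability sets for which some group is not covered. There are parameters with $C_i=M_i=1$ for all $i$, and $A(\mathcal I_\ell)<1$ for all $\ell$, such that both gaps of MPMP at $e=e_0$ stay bounded away from zero as $h\to\infty$, under any tie-breaking rule.*

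The proof is in Appendix E. These clusters are trivially unimodal and have no flat top. The smallest instance is $\mathcal I_1=\{1,2\}$, $\mathcal I_2=\{2,3\}$, with the clusters prioritized in the order $1,2,3$. The first class reaches cluster 2 only when cluster 1 is full. Cluster 2 therefore takes more than half of its jobs from the second class, which leaves too few for cluster 3.

This locates the error in [1]. Its relaxed solution keeps every cluster asymptotically full, and [1, Appendix H] asserts that MPMP has the same limit. In this example it does not.

**Proposition 3.** *There is a unimodal farm with $L=1$, two clusters, $A(\{1,2\})=1$ and flat tops for which both gaps of MPMP stay bounded away from zero as $h\to\infty$, for every $e>0$ and any tie-breaking rule.*

The proof is in Appendix F. In this example all policies have asymptotically the same throughput, but MPMP fills expensive slots that add no service capacity.

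## VIII. Conclusions

For exponential job sizes and unimodal servers, the theorem of [1] holds when every group is covered and no critically loaded group has a flat top. Its proof needs only a threshold property of the indices and two stationary drift bounds. The covered availability structures are exactly those on which the heavy-traffic condition of [1] suffices for all rates, once critical flat tops are set aside. We have not classified the individual parameter values outside Proposition 1 for which MPMP remains asymptotically optimal.

## Appendix A: Proof of Lemma 1

Omit the subscript $i$ and write $b=b(y)$.

We first show that $c(\cdot\,;y)$ never falls after it has risen. Otherwise there are $n_1<n_2$ such that it rises by $d_1>0$ from $n_1$ to $n_1+1$, equals a constant $\bar c$ from $n_1+1$ to $n_2$, and then falls by $d_2>0$. The fall forces $\Delta\mu(n_2)>0$. Replacing $\varepsilon$ by $\varepsilon-y\mu$ does not change $\tau$, so
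$$\tau(n_1)=d_1\mu(n_1+1)-\bar c\,\Delta\mu(n_1),\qquad \tau(n_2)=-d_2\mu(n_2)-\bar c\,\Delta\mu(n_2).$$
Then (1) gives
$$0<\Delta\mu(n_2)\,d_1\,\mu(n_1+1)\le-\Delta\mu(n_1)\,d_2\,\mu(n_2)\le0,$$
a contradiction. In particular, the minimizers form an interval.

Let $P(x)$ and $Q(x)$ be the left and right sides of (4). We use repeatedly that $c(k';x)-c(k;x)$ is nonincreasing in $x$ when $k'\ge k$.

*Let $n<b$ and $x>y$.* Then $c(b;x)\le c(k;x)$ for all $k\le b$, with strict inequality for $k=0$. Hence $P(x)=\min_kc(k;x)<c(0;x)$. Every $\pi_m$ gives positive mass to $0$, so $Q(x)>P(x)$. Thus $x_i(n)\le y$.

*Let $n\ge b\ge1$ and $x\le y$.* Then
$$P(x)-c(b;x)\ge\min_{k>b}\big[c(k;y)-c(b;y)\big]>0,$$
whereas
$$Q(x)-c(b;x)\le\sum_{k<b}\pi_b(k)\big[c(k;y)-c(b;y)\big]=O(1/h).$$
Neither bound depends on $x$. For large $h$, therefore, (4) has no solution $x\le y$.

*Let $b=0$ and $x\le y$.* The sequence $c(\cdot\,;y)$ rises at its first step and never falls, and the same is then true of $c(\cdot\,;x)$. Taking $m=1$ gives $Q(x)<c(1;x)\le P(x)$. Again there is no solution $x\le y$. ∎

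## Appendix B: Proof of Lemma 2

Suppose $D>0$. Among the components with $N_j<a_j$, choose one with the largest $\hat\lambda_j$. Jobs that can use it arrive at rate $h\hat\lambda_j$. Each is sent to some component below its level, and so lowers $D$ by at least $1/\hat\lambda_j$. Arrivals therefore contribute at most $-h$ to $\mathcal AD$. Departures contribute
$$\sum_{j:\,N_j\le a_j}\frac{\mu_j(N_j)}{\hat\lambda_j}\le\sum_j\frac{\mu_j(\min\{N_j,a_j\})}{\hat\lambda_j}=h\rho(a)-G.$$

The jumps of $D$ are bounded and occur at rate $O(h)$, so $\mathcal AD^2=2D\,\mathcal AD+O(h)$. By (2),
$$h(1-\rho(a))\,\mathbb ED+\mathbb E[DG]=O(h).$$
Both terms are nonnegative, and $G\le\mu_{\max}D$. Hence $\mathbb EG^2=O(h)$, and $\mathbb ED=O(1)$ if $\rho(a)<1$. ∎

## Appendix C: Proof of Lemma 3

Let $h\lambda$ be the arrival rate and put $U=\sum_j(N_j-b_j)^+$. For an integer $m\ge0$, consider
$$f=U+(m+1-B)^+.$$
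An arrival lowers $B$ by one if $B>0$, and otherwise raises $U$ by at most one. It therefore raises $f$ by at most $\mathbf 1\{B\le m+1\}$. A departure either lowers $U$ or raises $B$ by one, so it lowers $f$ by at least $\mathbf 1\{B\le m\}$.

When $B\le m$, at most $m$ components are below their levels, so the departure rate is at least $h\lambda\rho(b)-\mu_{\max}m$. By (2),
$$\big(h\lambda\rho(b)-\mu_{\max}m\big)\,\mathbb P(B\le m)\le h\lambda\,\mathbb P(B\le m+1).$$
Choose $\delta>0$ with $\gamma:=\rho(b)-\mu_{\max}\delta/\lambda>1$. Iterating over $0\le m\le\delta h$ gives $\mathbb P(B=0)\le\gamma^{-\delta h}$.

Finally, $U$ rises only when $B=0$, and it falls at rate at least $\mu_{\min}R$. Applying (2) to $U$ gives $\mu_{\min}\mathbb ER\le h\lambda\gamma^{-\delta h}$. ∎

## Appendix D: Proof of Proposition 1

Put $r=\sqrt h$, or $r=1$ under the additional assumptions in the last sentence of the proposition. We find constants $\mathfrak L_*>0$ and $\mathfrak E_*$ such that, for every feasible $\phi$,
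$$\mathfrak L^\phi=h\mathfrak L_*+O(r),\qquad
\mathfrak E^\phi\ge h\mathfrak E_*-O(r),\qquad
\mathfrak E^{\rm MPMP}\le h\mathfrak E_*+O(r).\tag{5}$$
Power is at least a fixed positive multiple of throughput, so (5) forces $\mathfrak E_*>0$. It then follows that both gaps are $O(r/h)$. Since (5) can be summed over groups, we consider one group $K$.

*Cases (b) and (c).* Lemma 2 applies to every policy with $a=(C_i)$. Take $\mathfrak L_*=\sum_iM_i\mu_i(C_i)$ and $\mathfrak E_*=\sum_iM_i\varepsilon_i(C_i)$. Then $h\mathfrak L_*-\mu(N)=O(G)$ and $h\mathfrak E_*-\varepsilon(N)=O(D)$. Without flat tops, a component below peak power is also below peak service rate, so the second difference is $O(G)$ as well. Taking expectations gives (5).

*Case (a).* Let the arrival rate be $h\lambda$. Lemma 3 with $b=(C_i)$ shows that every policy has exponentially small blocking probability. Hence $\mathfrak L^\phi=h\lambda+O(1)$, and we take $\mathfrak L_*=\lambda$.

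Each $b_i(y)$ is a nondecreasing, right-continuous step function. It satisfies $b_i(0)=0$, and $\mu_i(b_i(y))=\mu_i(C_i)$ for large $y$. Since $A(K)>1$, there is a least $\sigma>0$ with $\rho(b(\sigma))>1$. Put $b=b(\sigma)$, and let $a$ be the value of $b(y)$ for $y$ just below $\sigma$. Then
$$\rho(a)\le1<\rho(b),$$
and $\rho(a)=1$ is possible for only finitely many $\lambda$.

By continuity, $a_i$ minimizes $c_i(\cdot\,;\sigma)$, as does $b_i$. By Lemma 1, so does every state between them. Let $\kappa_i$ be the minimum value. Monotonicity of $\mu_i$ and $\varepsilon_i$ gives
$$0\le c_i(n;\sigma)-\kappa_i\le\sigma\big(\mu_i(a_i)-\mu_i(n)\big)^++\varepsilon_{\max}\mathbf 1\{n>b_i\}.$$
Sum over the components, with $\kappa=\sum_iM_i\kappa_i$, to obtain
$$0\le\varepsilon(N)-\sigma\mu(N)-h\kappa\le\sigma\lambda G+\varepsilon_{\max}R.\tag{6}$$

The left inequality gives the lower bound in (5) with $\mathfrak E_*=\sigma\lambda+\kappa$. For large $h$, Lemma 1 shows that MPMP fills both $a$ and $b$ first. By Lemmas 2 and 3, the right side of (6) then has expectation $O(r)$. This gives the upper bound in (5). ∎

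## Appendix E: Proof of Proposition 2

*The parameters.* Choose a minimal connected set $K$ of clusters that is contained in no $\mathcal I_\ell$. Then $|K|\ge3$. Let $u,v$ be two leaves of a spanning tree of $K$. By minimality, there are classes $\alpha\ne\beta$ with
$$\mathcal I_\alpha\cap K=K\setminus\{v\},\qquad \mathcal I_\beta\cap K=K\setminus\{u\}.$$
Put $K_0=K\setminus\{u,v\}$ and $t=1/(|K|-1)\le1/2$, and let $0<\delta\le1/L$ be small.

Set $\lambda_\alpha=\lambda_\beta=1$, and give every other class rate $\delta$. Take $C_i=M_i=1$, $\mu_i(1)=\mu_i$, $\varepsilon_i(0)=1$ and $\varepsilon_i(1)=1+\delta w_i\mu_i$, with the following values.

| Cluster | $u$ | in $K_0$ | $v$ | outside $K$ |
|---|---|---|---|---|
| $\mu_i$ | $(1-\delta)t$ | $2(1-\delta)t$ | $(1-\delta)t$ | $\delta^2/I$ |
| $w_i$ | $1$ | $2$ | $3$ | $3$ |

We have $\mu_i/\hat\lambda_i\le(1-\delta)t$ on $K$ and $\mu_i/\hat\lambda_i\le\delta/I$ elsewhere. Each class uses at most $|K|-1$ clusters of $K$, so $A(\mathcal I_\ell)<1$.

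The total capacity $S=\sum_i\mu_i$ lies in $[2-2\delta,2]$. Every policy has $\mathfrak E/h=I+O(\delta)$, where the constants in $O(\delta)$ depend only on $I$ and $L$. Since the normalized idle power is $I\ge3$, we also have $e_0\le S/I<1$.

*Throughput of MPMP.* Equation (4) gives $x_i(0)=\delta w_i$. Thus MPMP prefers $u$, then $K_0$, then all other clusters. Let $p_{00},p_{01},p_{10},p_{11}$ be the joint probabilities that $u$ (first subscript) and $K_0$ (second subscript) have a vacancy (1) or not (0).

Comparing the inflow from classes $\alpha,\beta$ with the capacities of $u$ and $K_0$ gives
$$p_{10}+p_{11}\le t,\qquad 2p_{01}+p_{11}\le2(1-t).$$
Twice the first inequality plus the second yields $p_{11}\le2p_{00}$.

The chain moves from event $01$ to event $11$ at rate $h\mu_u\ge ht/2$. It leaves event $11$ only through arrivals, whose total rate is at most $3h$. Since $p_{01}\ge1-t-p_{00}$,
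$$\frac t2\Big(\frac12-p_{00}\Big)\le\mu_up_{01}\le3p_{11}\le6p_{00}.$$
Hence $p_{00}\ge t/25$. On event $00$, class $\alpha$ cannot enter $K$. The other classes and the clusters outside $K$ add only $O(\delta)$ to the normalized throughput, so
$$\mathfrak L^{\rm MPMP}/h\le2-t/25+O(\delta).$$

*A better policy.* Let $V_i$ be the number of vacancies in cluster $i$, and send each job to an available cluster with the largest $V_i$. Because $A(\mathcal I_\ell)\le1$,
$$\sum_i\mu_iV_i=\sum_\ell\lambda_\ell\sum_{i\in\mathcal I_\ell}\frac{\mu_i}{\hat\lambda_i}V_i\le\sum_\ell\lambda_\ell\max_{i\in\mathcal I_\ell}V_i.$$
It follows that
$$\mathcal A\sum_iV_i^2\le2\sum_i\mu_i(h-V_i)V_i-2h\sum_\ell\lambda_\ell\max_{i\in\mathcal I_\ell}V_i+O(h)\le-2\sum_i\mu_iV_i^2+O(h).$$
By (2), $\mathbb EV_i=O(\sqrt h)$, so $\mathfrak L/h\to S\ge2-2\delta$.

The lower limits of the two gaps are therefore at least $t/(25I)-O(\delta)$ and $t/25-O(\delta)$. Both are positive for small $\delta$. ∎

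## Appendix F: Proof of Proposition 3

*The parameters.* Take one class with $\lambda=2$, and two clusters with $M_i=1$, $C_1=2$ and $C_2=C=10^4$. Let $\varepsilon_i(0)=0$ and, for $n\ge1$,
$$\mu_i(n)=1,\qquad\varepsilon_1(n)=n,\qquad\varepsilon_2(n)=1+(n-1)/C^2.$$
Both clusters satisfy (1), and $A(\{1,2\})=1$. By Lemma 2, every policy has throughput $2h-O(\sqrt h)$.

Let $F$ be the number of non-full components in cluster 1. Then
$$0\le\varepsilon(N)-\mu(N)-(h-F)\le h/C.$$
Since $7/C<1/1136$, it suffices to show that $\mathbb EF\le6h/C+O(1)$ under MPMP, while $\mathbb EF\ge h/1136-O(1)$ under another policy.

Let $Z$ count the idle components and $B$ the vacancies, and put $p_k=\mathbb P(B=k)$. Under any policy, balance between levels $k$ and $k+1$ gives
$$2h(p_k-p_{k+1})=\mathbb E[Z;B=k].\tag{7}$$
In particular, $p_k$ is nonincreasing.

*MPMP.* Let $\bar\varepsilon_m$ be the mean power under $\pi_m$. Here (4) has the unique solution
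$$x_i(n)=\max_m\frac{\varepsilon_i(n+1)-\bar\varepsilon_m}{\pi_m(0)}.$$
The denominator has order $h^{-m}$. The numerator has order $1$ for $m\le n$, has order $1/h$ for $m=n+1$, and is eventually negative for $m>n+1$. Hence $x_i(n)$ has order $h^n$. For large $h$, MPMP therefore chooses a non-full component with the fewest jobs.

Put $H=\sum_j(2-N_j)^+$ and $R=\#\{j:N_j>2\}$. When positive, $H$ falls at rate $2h$ and rises at rate at most $2h-R$. Applying (2) to $H^2$ gives $\mathbb E[HR]\le2h$.

Let $T=(C+2)h-B$ be the number of jobs. On $\{T>5h\}$ we have $R\ge h/C$, so $\mathbb E[H;T>5h]\le2C$. Monotonicity of $p_k$ gives
$$\mathbb P(T\le5h)\le\frac{5h+1}{(C+2)h+1}\le\frac6C.$$
Since $F\le\min\{h,H\}$, we obtain $\mathbb EF\le6h/C+2C$.

*A better policy.* Send each job to cluster 2 if it has a vacancy. Otherwise use cluster 1, taking idle components first. Let $V$ count the vacancies in cluster 2 and $Z_1$ the idle components in cluster 1, and put $W=V+Z_1\ge Z$.

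When positive, $V$ falls at rate $2h$, and it always rises at rate at most $h$. Hence $\mathbb P(V=k)\le2^{-k}$ and $\mathbb EV^2\le6$.

When positive, $W$ also falls at rate $2h$. It rises at a departure from cluster 2, or from a cluster-1 component holding one job. Its upward rate is thus at most $h+\min\{h-Z_1,B\}$, which gives
$$\mathcal AW^2\le-2W\max\{Z_1,h-B\}+4h.$$
By (2), $\mathbb EZ_1^2\le2h$. It follows that $\mathbb EW^2\le16h$ and $\mathbb E(W+1)^2\le34h$.

Put $Y=(h-B)^+$. Transitions occur at rate at most $4h$, and each changes $Y$ and $W$ by at most one. Therefore
$$\mathcal A(YW^2)\le Y\mathcal AW^2+4h(W+1)^2\le-2WY^2+4h^2+4h(W+1)^2.$$
By (2), $\mathbb E[WY^2]\le70h^2$, and so $\mathbb E[Z;B\le h/2]\le280$.

Summing (7) now gives $p_k\ge p_0-140/h$ for $0\le k\le h/2$. These probabilities sum to at most one, so $p_0\le142/h$. By monotonicity, every $p_k$ obeys the same bound. Consequently $\mathbb P(B\ge h/284)\ge1/2-O(1/h)$ and $\mathbb EB\ge h/568-O(1)$. Since $B\le V+2F$, we conclude that $\mathbb EF\ge h/1136-O(1)$. ∎
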